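# THE WORST-CASE WORD LENGTH FOR DISCRETIZING A SYMMETRIC MATRIX IN BINARY QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**1.** We study how many bits per element are needed when the matrix of the functional

$$E=-\tfrac12\sum_{i,j=1}^N A_{ij}s_is_j-\sum_{i=1}^N B_is_i,\qquad s_i=\pm1, \tag{1}$$

is replaced by a symmetric integer matrix that keeps the directions of most local fields. Here $A$ is an arbitrary real symmetric matrix with zero diagonal, and $B\in\mathbb R^N$.

Kryzhanovsky, Kryzhanovsky and Malsagov [1] examined this replacement for random matrices. For independent uniform elements and $2m+1$ gradations, they found that a field at a random point changes direction with probability about $1/(\pi(2m+1))$, whatever the dimension. They also expected that some matrices would not admit their discretization.

We show that some matrices defeat every method of symmetric discretization with short words, and we find the worst-case word length up to powers of $\log N$. An error $\varepsilon$ at a uniformly random point costs $N\log(1/\varepsilon)$ bits per element, for all $\varepsilon$ between $2^{-N}$ and a small absolute constant. Even a small constant error can require order $N/\log N$ bits, in fixed or floating point, for a matrix with boundedly many nonzero elements in each row. Without symmetry, a bounded number of bits would reproduce all field directions of the same matrix.

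**2. Minimization algorithm.** The asynchronous Hopfield network [2] lowers (1) by turning one spin at a time along its local field $H_i$. After discretization it uses a field $h_i$ instead:

$$H_i=\sum_jA_{ij}s_j+B_i,\qquad h_i=\sum_ja_{ij}s_j+b_i. \tag{2}$$

The matrix $a$ is always assumed symmetric with zero diagonal, so that the new dynamics again descends a functional of the form (1). Following [1], we measure the error by

$$P_i=\Pr\{H_i\ne0,\ H_ih_i\le0\},\qquad P=\frac1N\sum_iP_i, \tag{3}$$

where the configuration is uniform on $\{\pm1\}^N$. A vanishing $h_i$ is counted as an error, since otherwise $a=0$, $b=0$ would be perfect.

Let $w(N,\varepsilon)$ be the least value of $\log m$ such that every pair $(A,B)$ admits an integer matrix with $|a_{ij}|\le m$ and a real vector $b$ giving $P\le\varepsilon$. The pair $(a,b)$ may depend on $(A,B)$ in any way. We write $\log$ for the binary logarithm and $c,C$ for positive absolute constants.

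For a single neuron the question is well understood. Exact representation takes $O(N\log N)$ bits per weight [3], and this order can be necessary [4]. Servedio [5] showed that a constant error reduces the requirement to $\frac12\log N+O(1)$ bits. De, Diakonikolas, Feldman and Servedio [6] obtained $\frac12\log N+O(\log^3(1/\varepsilon))$. Applied row by row, however, these results do not give a symmetric matrix.

For symmetric networks, exponentially long descents [7] show that *exact* reproduction can require exponentially large weights. That argument gives no bound once a fixed fraction of the neurons may be sacrificed. Our result allows such errors.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all sufficiently large $N$ and $2^{-N}\le\varepsilon\le\varepsilon_0$,*

$$\frac{cN\log(1/\varepsilon)}{\log^2N}\le w(N,\varepsilon)\le CN\log N\,\log(1/\varepsilon). \tag{4}$$

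*More precisely, $w\ge cN/\log N$ throughout this range, and $w\ge cN\log(1/\varepsilon)$ when also $\varepsilon\le N^{-2}$.*

Section 3 proves the upper bound. Section 4 contains the main construction, and Section 5 derives the lower bounds. Section 6 treats the error at local minima.

**3. Discretization procedure.** We prove the upper bound for every $0<\varepsilon\le1/2$, with $P_i\le\varepsilon$ for each neuron separately.

We use a standard consequence of Cramer's rule:

(*) A solvable system of strict homogeneous linear inequalities in $R$ unknowns, with integer rows of Euclidean norm at most $T$, has an integer solution whose coordinates are at most $(T+1)^R$ in absolute value.

Indeed, scale a solution so that all left sides are at least 1. A minimal face of this polyhedron is the solution set of a subsystem of equations. Solve that subsystem using a maximal nonsingular submatrix, multiply by the absolute value of its determinant, and apply Hadamard's inequality.

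Direct use of (*) involves order $N^2$ unknowns. We reduce their number to $O(N\log(1/\varepsilon))$.

A small change of $B$ removes all zeros of the fields and preserves their nonzero signs, so assume that no $H_i$ vanishes. Choose $\rho_i>0$ with

$$\Pr\{|H_i|<\rho_i\}\le\varepsilon<\Pr\{|H_i|\le\rho_i\}. \tag{5}$$

Call a set $J$ of indices *separated* for row $i$ if the $2^{|J|}$ sums $\sum_{j\in J}A_{ij}s_j$ differ pairwise by more than $2\rho_i$. Conditioning on the spins outside $J$ gives $\Pr\{|H_i|\le\rho_i\}\le2^{-|J|}$. Hence $|J|<\log(1/\varepsilon)$.

Let $J_i$ be a maximal separated set. If $j\notin J_i$, two of the sums over $J_i\cup\{j\}$ are within $2\rho_i$ of each other, and they must have different values of $s_j$. Thus every element of row $i$ is within $\rho_i$ of a combination of the elements $A_{il}$, $l\in J_i$, with coefficients $0,\pm1$.

Put $z_{il}=A_{il}$ and $\tau_i=\rho_i/(4N)$, and round the remainders to multiples of $\tau_i$. We obtain integer linear forms

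$$\ell_{ij}=\sum_{l\in J_i}\theta_{ijl}z_{il}+k_{ij}\tau_i,\qquad|\theta_{ijl}|\le1,\quad|k_{ij}|\le4N,$$

with $|A_{ij}-\ell_{ij}|\le\tau_i/2$. When $A_{ij}=0$, take the zero form.

Now keep the coefficients fixed and regard $z_{il},\tau_i,b_i$ as unknowns in the system

$$\begin{gathered}\tau_i>0,\qquad|\ell_{ij}-\ell_{ji}|<\tau_i+\tau_j,\\ \operatorname{sign}H_i(s)\Big(\sum_j\ell_{ij}s_j+b_i\Big)>N\tau_i\quad\text{whenever }|H_i(s)|\ge\rho_i.\end{gathered} \tag{6}$$

The original values, together with $b=B$, satisfy (6). There are at most $N(\log(1/\varepsilon)+2)$ unknowns, and the row norms are $N^{O(1)}$. By (*), there is an integer solution with $O(N\log N\log(1/\varepsilon))$ bits per coordinate.

For this solution the intervals $[\ell_{ij}-\tau_i,\ell_{ij}+\tau_i]$ and $[\ell_{ji}-\tau_j,\ell_{ji}+\tau_j]$ intersect and have integer endpoints. Choose an integer $a_{ij}=a_{ji}$ in their intersection, taking zero when $A_{ij}=0$. Then $h_i$ differs from $\sum_j\ell_{ij}s_j+b_i$ by at most $N\tau_i$. It therefore has the correct sign whenever $|H_i|\ge\rho_i$, and (5) gives $P_i\le\varepsilon$. This proves the upper bound in (4).

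**4. Auxiliary system of inequalities.** A chain of inequalities $x_{k+1}>2x_k$ forces large numbers, but a few deletions break it into short pieces. We protect such chains by a real error-correcting code that is invariant under shifts along the chains.

The codes are expander codes [8], whose real versions were studied in [9]. Their combination with a long cyclic shift follows the idea of the quantum codes of Panteleev and Kalachev [10], where the scale $N/\log N$ also appears.

**Proposition.** *There is an absolute constant $\eta>0$ with the following property. For every sufficiently large $n$ divisible by 4, there are an integer $M=\Theta(n\log n)$ and a solvable system of $O(M)$ strict homogeneous linear inequalities in $O(M)$ unknowns such that:*

*(a) the coefficients are integers, and their sizes, the number of terms in an inequality and the number of occurrences of an unknown are bounded by an absolute constant;*

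*(b) every real vector violating at most $\eta M$ inequalities has coordinates $X,Y,U$ with*

$$0<U<|X-Y|\le2^{-n}|Y|. \tag{7}$$

The proof occupies the rest of this section.

*The graph.* There is a constant $g_0\ge3$ such that, for every perfect square $L$, some $g_0$-regular multigraph on $L$ vertices has a transition matrix $W_0$ of norm at most $1/256$ on functions of mean zero. A fixed power of the Margulis–Gabber–Galil graph has this property [11, Section 8].

By Hoeffding's inequality and a union bound, there are a perfect square $L=\Theta(\log n)$ and residues $r_1,\dots,r_L\in\mathbb Z_n$ with

$$\Big|\frac1L\sum_{j=1}^Le^{2\pi\mathrm i\xi r_j/n}\Big|\le\frac1{128}\qquad(0\ne\xi\in\mathbb Z_n).$$

Define a directed multigraph on $\mathbb Z_n\times\{1,\dots,L\}$ as follows. For each $k$ and each two-step walk $j,j',j''$ in the base graph, draw an arc from $(k,j)$ to $(k+r_{j'},j'')$. This is the zig-zag construction applied to a random Cayley graph; see [11]. All in-degrees and out-degrees equal $g=g_0^2$, so there are $M=nLg$ arcs. We write $p^-$ and $p^+$ for the tail and head of an arc $p$.

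On the Fourier mode $\xi$ of $\mathbb Z_n$, the transition matrix $W$ acts as $W_0D_\xi W_0$, where $D_\xi=\operatorname{diag}(e^{2\pi\mathrm i\xi r_j/n})$. Replacing both factors $W_0$ by the projection onto constants changes this operator by at most $2/256$ in norm. Consequently

$$\|Wf\|\le\|f\|/64\qquad\text{for every }f\text{ of mean zero}. \tag{8}$$

The shift $t:k\mapsto k+1$ acts freely on vertices and arcs. The arcs split into orbits of length $n$. The *position* of an arc in its orbit is the first coordinate of its tail, taken in $\{0,\dots,n-1\}$.

**Lemma 1.** *Suppose that $|f(p^-)-f(p^+)|\le1$ outside a fraction $\beta$ of the arcs. Let $\mu$ be a median of $f$, and let $\Lambda>0$. Then $|f-\mu|\le\Lambda$ outside a fraction $4(\Lambda^{-2}+\beta)$ of the vertices.*

*Proof.* Let $\varphi=\min\{(f-\mu)_+,\Lambda\}$. Its mean square increment over the arcs is at most $1+\beta\Lambda^2$. By (8), this mean square is at least $\operatorname{Var}\varphi$. Since $\varphi$ vanishes on at least half of the vertices, $\operatorname{Var}\varphi\ge\frac12\mathbb E\varphi^2$. Apply Markov's inequality, and repeat the argument for $-f$. ∎

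*The code.* Number the $g$ outgoing arcs and the $g$ incoming arcs at every vertex in a shift-invariant way. Let $r=\lfloor g/8\rfloor$, and let $V$ be the $r\times g$ Vandermonde matrix with elements $l^{\,j}$, $0\le j<r$, $1\le l\le g$.

For a vector $y$ indexed by arcs, apply $V$ to the outgoing values and to the incoming values at each vertex. We call the results the *checks* at that vertex and denote their totality by $Fy$. The matrix $F$ has at most $M/4$ rows. Its elements are nonnegative integers, its row sums are at most $Q=g^r$, and its kernel is shift-invariant.

Any $r$ columns of $V$ form an invertible matrix. Hence there is a constant $\Gamma\ge2$ such that, for $z\in\mathbb R^g$ and $\lambda>0$,

$$\|Vz\|_\infty\le\lambda,\quad\#\{l:|z_l|>\lambda\}\le r\quad\Longrightarrow\quad\|z\|_\infty\le\Gamma\lambda. \tag{9}$$

Put $\gamma=1/512$, and let $\nu_y(\lambda)$ be the fraction of arcs with $|y_p|>\lambda$.

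**Lemma 2.** *Suppose that at most a fraction $\beta$ of the arcs have an endpoint at which some check of $y$ exceeds $\lambda$ in absolute value. If $\nu_y(\lambda)\le\gamma$, then*

$$\nu_y(\Gamma\lambda)\le\tfrac14\nu_y(\lambda)+\beta. \tag{10}$$

*Proof.* Write $\nu=\nu_y(\lambda)$. Let $S^-$ consist of the vertices having more than $r$ outgoing arcs with $|y_p|>\lambda$. Define $S^+$ in the same way using incoming arcs. Each set has density at most $8\nu$.

By (9), every nonexceptional arc with $|y_p|>\Gamma\lambda$ goes from $S^-$ to $S^+$. By (8), the fraction of arcs from $S^-$ to $S^+$ is at most $(8\nu)^2+8\nu/64\le\nu/4$. ∎

*A codeword with many very small coordinates.* Consider the vectors with values in $\{0,\dots,Q\}$ that vanish at all positions $k<n/2$. There are $(Q+1)^{M/2}$ of them, and they have at most $(Q^2+1)^{M/4}$ images under $F$. Two of them therefore have the same image. Their difference is an integer vector $\omega$ with

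$$\omega\ne0,\qquad F\omega=0,\qquad\|\omega\|_\infty\le Q,\qquad\omega_p=0\ \text{ at positions }k<n/2.$$

Lemma 2, applied with $\beta=0$ and $\lambda<1/\Gamma$, shows that the support of $\omega$ has density greater than $\gamma$. In particular, $\omega$ is nonzero on more than a fraction $\gamma$ of the orbits.

Fix an integer $q\ge\max\{\Gamma+1,\,2Q+2,\,256\}$, and use the coordinates of $\omega$ as digits:

$$x_p=\sum_{l\ge0}q^{-l-1}\omega_{t^lp}.$$

Then

$$Fx=0,\qquad qx_p-x_{tp}=\omega_p,\qquad|x_p|<\tfrac12. \tag{11}$$

Let $\mathcal T$ be the set of arcs at positions $k<n/4$ in orbits on which $\omega$ is nonzero. For $p\in\mathcal T$ the first $n/4$ digits vanish, and the first nonzero digit outweighs all later ones. Thus

$$|\mathcal T|\ge\gamma M/4,\qquad0<|x_p|\le\tfrac12\,4^{-n}\quad(p\in\mathcal T). \tag{12}$$

*The inequalities.* Choose an integer $\Lambda$ so large that

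$$\eta=\Lambda^{-2},\qquad\beta=(106+2g)\eta\le\gamma/20,$$

and put $K=2(1+Q\Lambda)4^\Lambda$. None of these constants depends on $n$.

Introduce an unknown $X_p$ for each arc and unknowns $Y_v,U_v$ for each vertex. Abbreviate $Z_p=X_p-Y_{p^-}$. Counting a bound on an absolute value as two inequalities, impose

$$U_{p^-}<2U_{p^+},\qquad U_{p^+}<2U_{p^-},\qquad|Y_{p^-}-Y_{p^+}|<U_{p^-}\qquad\text{for all }p, \tag{13}$$

$$|qZ_p-Z_{tp}-\omega_pY_{p^-}|<U_{p^-}\qquad\text{for all }p, \tag{14}$$

$$|(FZ)_\alpha|<U_v\qquad\text{for each check }\alpha\text{ at each vertex }v, \tag{15}$$

$$(\operatorname{sign}x_p)Z_p>KU_{p^-}\qquad\text{for }p\in\mathcal T. \tag{16}$$

Property (a) is clear. By (11) and (12), the values $Y_v=1$, $X_p=1+x_p$ and a sufficiently small common positive value of all $U_v$ form a solution.

*Proof of (b).* Suppose that at most $\eta M$ inequalities fail.

First we show that $U_v$ and $Y_v$ vary little. If $U_v\le0$, one of the first two inequalities in (13) fails on every arc leaving $v$. Such vertices therefore have density at most $\eta$. Apply Lemma 1 to $\log|U_v|$, defined as zero when $U_v=0$. It gives a number $u>0$ such that $4^{-\Lambda}u\le U_v\le u$ outside a fraction $9\eta$ of the vertices.

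The increments of $Y_v/u$ now exceed 1 on at most a fraction $10\eta$ of the arcs. A second use of Lemma 1 gives a real number $y$ such that

$$4^{-\Lambda}u\le U_v\le u,\qquad|Y_v-y|\le\Lambda u \tag{17}$$

outside a fraction $9\eta+44\eta=53\eta$ of the vertices.

Next we show that $Z$ is close to $yx$ on most arcs. Put $\delta=Z-yx$ and $\lambda_0=(1+Q\Lambda)u$. By (11), (14) and (17),

$$|q\delta_p-\delta_{tp}|\le\lambda_0$$

outside a fraction $54\eta\le\beta$ of the arcs. On a nonexceptional arc, $|\delta_p|>\lambda\ge\lambda_0$ implies $|\delta_{tp}|>\Gamma\lambda$. Since $t$ permutes the arcs,

$$\nu_\delta(\lambda)\le\nu_\delta(\Gamma\lambda)+\beta\qquad(\lambda\ge\lambda_0). \tag{18}$$

Also $F\delta=FZ$. By (15) and (17), at most $53\eta M/g+\eta M$ vertices have a check of $\delta$ exceeding $\lambda_0$ in absolute value. At most $\beta M$ arcs meet these vertices. So the hypothesis of Lemma 2 on the checks holds for $\delta$ at every level $\lambda\ge\lambda_0$.

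Suppose that $\lambda\ge\lambda_0$ and $\nu_\delta(\Gamma\lambda)\le3\beta$. Then (18) gives $\nu_\delta(\lambda)\le4\beta\le\gamma$. Combining (18) with (10) improves this to

$$\nu_\delta(\lambda)\le\tfrac14\nu_\delta(\lambda)+2\beta\le3\beta.$$

Since $\nu_\delta(\Gamma^j\lambda_0)=0$ for large $j$, downward induction yields $\nu_\delta(\lambda_0)\le3\beta$. The exceptional fraction does not grow with the number of steps.

Finally, $3\beta+54\eta<\gamma/4$. Hence some $p\in\mathcal T$ satisfies (16), has $|\delta_p|\le\lambda_0$, and has a tail satisfying (17). For this arc,

$$2\lambda_0\le KU_{p^-}<|Z_p|\le|yx_p|+\lambda_0.$$

It follows that $\lambda_0<|yx_p|$. By (12), we obtain $|Z_p|\le4^{-n}|y|$ and $|Y_{p^-}|\ge|y|-\lambda_0\ge|y|/2$. The coordinates $X_p,Y_{p^-},U_{p^-}$ therefore satisfy (7). ∎

**5. Random point.** We now turn the inequalities into neurons. Symmetry enters because the two neurons at the ends of a coupling must use the same number.

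**Theorem 2.** *There are absolute constants $\Delta,c,\varepsilon_0>0$ such that, for every sufficiently large $N$, some functional (1) has the following properties. The vector $B$ is zero, every row of $A$ has at most $\Delta$ nonzero elements, and no local field ever vanishes. If a real symmetric matrix $a$ with zero diagonal and a vector $b$ give $P\le\varepsilon_0$, then $a$ has three elements $X,Y,U$ with*

$$0<U<|X-Y|\le2^{-cN/\log N}|Y|. \tag{19}$$

The matrix $a$ is not assumed sparse. By (19), a uniform grid containing its off-diagonal elements must have at least $2^{cN/\log N-1}$ levels, whatever its step and offset. A binary floating-point format needs a significand of at least $cN/\log N$ bits, even if the exponent is unlimited.

*Proof.* Start with the system of the Proposition. In each inequality replace every term $k\xi$ by a sum of $|k|$ new unknowns $\zeta$. For each of these add the inequality $(\operatorname{sign}k)\xi-\zeta>0$. The new system is solvable, has size $O(M)$, and has only coefficients $\pm1$. If an old inequality fails, so does one of the inequalities replacing it. Property (b) is therefore preserved.

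Let an odd constant $D$ bound the number of terms in an inequality and the number of occurrences of an unknown. Fix a solution and a small $\theta>0$. Create one neuron for each unknown and one for each inequality.

The neuron of an unknown with value $\xi$ has $D$ *lower* couplings equal to $\xi-\theta$ and $D$ *upper* couplings equal to $\xi+\theta$. An occurrence with coefficient $+1$ uses a lower coupling to the neuron of that inequality. An occurrence with coefficient $-1$ uses an upper coupling. Each unused coupling ends at a new neuron of its own. We call all these neurons *working* neurons.

For a pattern $\sigma$ of the working neighbours of $v$, put $H_v^\circ(\sigma)=\sum_jA_{vj}\sigma_j$. For small $\theta$ we have $H_v^\circ(\sigma)>0$ in the following two cases.

(i) The neuron $v$ represents an inequality, and $\sigma$ lists its coefficients.

(ii) The neuron $v$ represents an unknown. One chosen upper coupling has sign $+$ and one chosen lower coupling has sign $-$. In each of the two remaining groups of $D-1$ couplings, half have each sign. Here $H_v^\circ=2\theta$.

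Perturb the couplings slightly and symmetrically, preserving these strict inequalities, so that none of these couplings and none of the sums $H_v^\circ(\sigma)$ is zero.

For use in Section 6, choose $G>\max|H_v^\circ|$. Join each working neuron to two *control* spins of its own by couplings $G$. Join each control to a *partner* of its own by a coupling $2G$. No field can vanish in the resulting network. When the two controls of $v$ disagree, $H_v=H_v^\circ$.

The network has bounded degree and $O(M)$ spins. Choose $n=\Theta(N/\log N)$ so that it has at most $N-2$ spins; then $M\ge cN$. Join the remaining spins in a separate path with distinct positive couplings.

Now consider any $(a,b)$. Call a working neuron $v$ *exact* if $H_v^\circ(\sigma)>0$ always implies $\sum_ja_{vj}\sigma_j>0$, the sum being over its working neighbours.

Assign to each unknown the least element of $a$ on its upper couplings. If its neuron is exact, add the inequalities for two patterns of type (ii) that are opposite outside the chosen pair. This shows that every lower coupling is smaller than every upper coupling. The assigned value is thus at least every lower coupling and at most every upper coupling. By (i), an inequality is satisfied whenever its own neuron and the neurons of all its unknowns are exact.

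An inexact neuron consequently accounts for at most $D$ violated inequalities. All assigned values are elements of $a$. The Proposition gives the alternative:

$$\text{either }a\text{ has three elements satisfying (7), or more than }\eta M/D\text{ neurons are inexact.} \tag{20}$$

Let $v$ be inexact, so that $H_v^\circ(\sigma)>0\ge\sum_ja_{vj}\sigma_j$ for some $\sigma$. Set its controls to $(+1,-1)$, and fix arbitrarily all other spins except its working neighbours. Then

$$H_v(\sigma)>0>H_v(-\sigma),\qquad h_v(\sigma)\le h_v(-\sigma). \tag{21}$$

At least one of the two patterns produces an error. Hence $P_v\ge2^{-2D-2}$. The second case of (20) therefore implies $P>\varepsilon_0$ for a suitable absolute constant, while the first gives (19). ∎

*Small errors.* Theorem 2 gives $w\ge cN/\log N$. It remains to prove $w\ge cN\log(1/\varepsilon)$ for $2^{-N}\le\varepsilon\le N^{-2}$. Together these two estimates imply the left side of (4).

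Put $k=\lfloor\log(1/\varepsilon)/20\rfloor$ and $N'=\lfloor N/4\rfloor$. Take the circulant graph on $N'$ vertices with steps $1,\dots,k$, and order its $N'k$ edges along an Euler circuit. Replace each vertex by four neurons and each edge by all 16 couplings between the corresponding groups. Give the couplings the values $2,4,8,\dots$ in the order of the circuit. Any spins left over are isolated.

At a given neuron, list the couplings as $A^{(1)}<\dots<A^{(8k)}$, and take the bias $1+\sum_l(-1)^lA^{(l)}$. Call $l$ *active* if the corresponding neighbour has spin $(-1)^l$. The field is

$$1+2\sum_{l\text{ active}}(-1)^lA^{(l)}.$$

Its sign is $(-1)^l$ for the largest active $l$, and it is positive if no index is active. This is the usual decision-list threshold function.

If $P\le\varepsilon$, then every $P_i\le N\varepsilon<2^{-8k}$. For some setting of the non-neighbours, the discretized field therefore has the correct sign on all patterns. Write it as $b'+2\sum_{l\text{ active}}(-1)^la^{(l)}$.

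The active sets $\varnothing$ and $\{1\}$ give $0<b'<2a^{(1)}$. Let $I\subset\{2,\dots,l-1\}$ consist of indices whose parity is opposite to that of $l$. Activate $I\cup\{l\}$ if $l$ is odd, and $I\cup\{1,l\}$ if $l$ is even. In both cases we obtain $a^{(l)}>\sum_{j\in I}a^{(j)}$. Thus all $a^{(l)}$ are positive, and

$$a^{(l)}>a^{(l-1)}+a^{(l-3)}\qquad(l\ge5).$$

At each neuron of their common vertex, two successive edges of the circuit occupy successive groups of four indices. The least of the 16 discretized couplings therefore at least doubles from each edge to the next. So $m\ge2^{N'k-1}$, and Theorem 1 is proved. ∎

*An explicit matrix.* The constant $\varepsilon_0$ obtained above is very small. For shorter integer words, a different argument gives a substantial error. It is related to graphs whose long paths survive deletions [12, 13], and to the acyclic graphs with nearly balanced cuts in [14].

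**Theorem 3.** *Let $B=0$ and $A_{ij}=N^{-\max(i,j)}|i-j|^{-1/2}$ for $i\ne j$. Fix $0\le\alpha<1$. As $N\to\infty$, uniformly over all $b$ and all symmetric integer matrices $a$ with zero diagonal and $|a_{ij}|\le m=2^{N^\alpha}$,*

$$P\ge\frac{1-\alpha}{12}-o(1). \tag{22}$$

*Proof.* For $i<j$ put $p_{ij}=1/((j-i)\ln N)$; then $\sum_{i<j}p_{ij}\le N$. Let $R_j$ be the Euclidean norm of row $j$ of $a$, or 1 if that row is zero. Define

$$\varrho_j=\frac1{R_j}\sum_{i<j}a_{ij}\sqrt{p_{ij}},\qquad\kappa_j=\frac{(\varrho_j^2+1/N)^{1/2}}{R_j},\qquad S=\sum_j\varrho_j^2.$$

We first bound $S$. We have $S\le\sum_{i<j}|a_{ij}|\sqrt{p_{ij}}\,\kappa_j$. By symmetry, $\sum_{i<j}a_{ij}^2(\kappa_i^2+\kappa_j^2)\le S+1$. The Cauchy–Schwarz inequality gives

$$S^2\le(S+1)T,\qquad T=\sum_{i<j}p_{ij}\frac{\kappa_j^2}{\kappa_i^2+\kappa_j^2},$$

so $S\le T+1$.

The numbers $\phi_j=\ln\kappa_j^2$ lie in an interval of length $\ell=\ln(3N^2m^2)$. The classical sine transform of $1/\sinh$ gives

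$$\frac{\kappa_j^2}{\kappa_i^2+\kappa_j^2}-\frac12=\frac12\tanh\frac{\phi_j-\phi_i}2=\int_0^\infty\frac{\sin\xi(\phi_j-\phi_i)}{\sinh\pi\xi}\,d\xi.$$

Hilbert's inequality [15] states that $\big|\sum_{i\ne j}\bar z_iz_j/(j-i)\big|\le\pi\sum_j|z_j|^2$. Applying it to $z_j=e^{\mathrm i\xi\phi_j}$, and also using $|\sin x|\le|x|$, we get

$$\Big|\sum_{i<j}p_{ij}\sin\xi(\phi_j-\phi_i)\Big|\le N\min\Big\{\xi\ell,\ \frac{\pi}{2\ln N}\Big\}.$$

Splitting the integral at $\xi=1/(\ell\ln N)$ yields

$$\frac SN\le\frac12+\frac{\ln(\ell\ln N)+O(1)}{2\ln N}=\frac{1+\alpha}2+o(1). \tag{23}$$

It now suffices to prove that, uniformly for $j\ge N/\ln N$,

$$P_j\ge(1-\varrho_j^2)/6-o(1). \tag{24}$$

Consider any sequence of such rows, with $N\to\infty$. The case $h_j\equiv0$ is immediate. Let $\mathcal G$ be the sum $\sum_{i<j}\sqrt{p_{ij}}s_i$, normalized to have variance 1. The normalizing factor tends to 1, and the largest coefficient $\tau$ tends to zero. A positive multiple of $H_j$ equals $\mathcal G+o(1)$.

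Normalize $h_j$ to have second moment 1, and write it as $\varrho\,\mathcal G+\sqrt{1-\varrho^2}\,\mathcal W$. Here $\mathcal W$ is an affine function of the spins, and

$$\mathbb E\,\mathcal G\mathcal W=0,\qquad\mathbb E\mathcal W^2=1,\qquad\mathbb E\mathcal W^4\le3,\qquad\varrho^2\le\varrho_j^2+o(1).$$

Pass to a subsequence on which $\varrho$ and the joint law of $(\mathcal G,\mathcal W)$ converge. The moment conditions persist. In the limit, $\mathcal G$ is standard normal and independent of $\mathcal W$. To see this, separate the at most $1/\tau$ spins whose coefficients in $\mathcal W$ exceed $\sqrt\tau$ in absolute value. They contribute at most $\tau$ to the variance of $\mathcal G$. On the remaining spins, the two-dimensional central limit theorem applies, with covariance tending to zero.

Put $\chi=\sqrt{1-\varrho^2}/|\varrho|$. For a standard normal variable and $z\ge0$,

$$\Pr\{0<\mathcal G<z\}\ge\tfrac12\big(1-e^{-z^2/2}\big)\ge\frac{z^2}{2(2+z^2)}.$$

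Having strictly opposite signs is an open condition. Therefore, in terms of the limiting variables,

$$\liminf P_j\ge\frac12\,\mathbb E\frac{\chi^2\mathcal W^2}{2+\chi^2\mathcal W^2}\ge\frac{\chi^2}{2(2+3\chi^2)}\ge\frac{1-\varrho^2}6.$$

The middle step is the Cauchy–Schwarz inequality, and the case $\varrho=0$ follows by letting $\chi\to\infty$. This proves (24). Averaging over $j$ and using (23) gives (22). ∎

**6. Minimum of the functional.** The ultimate concern of [1] is whether the minima of the two functionals lie close together. Our construction also answers this question, provided that discretization leaves zero elements equal to zero. A *strict* local minimum of the discretized functional is a configuration with $s_ih_i>0$ for all $i$.

**Theorem 4.** *Let $A$ be the matrix constructed in Theorem 2. Let $a$ be a real symmetric matrix that vanishes wherever $A$ does and has no three elements satisfying (19), and let $b$ be arbitrary. Choose $\mathbf S$ uniformly among the local minima of (1). Then, for an absolute constant $\varepsilon_1>0$,*

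$$\mathbb E\,\#\{i:H_i(\mathbf S)h_i(\mathbf S)\le0\}\ge\varepsilon_1N,\qquad\mathbb E\,d(\mathbf S)\ge\frac{\varepsilon_1N}{\Delta+1}. \tag{25}$$

*Here $d(\mathbf S)$ is the Hamming distance to the nearest strict local minimum of the discretized functional, and is infinite if there is none.*

*Proof.* In a local minimum of (1), each control agrees with its partner. Conversely, an agreeing control and partner are both stable, whatever the working spin. A working neuron follows its controls if they agree, and follows $H_v^\circ$ otherwise.

By (20), at least $cN$ working neurons are inexact. Fix one of them, $v$. Now $h_v$ depends only on the neighbours of $v$ in $A$. By (21), there is one fixed pattern of its working neighbours that, with controls $(+1,-1)$, always produces an error.

Modify any local minimum as follows.

1. Impose this pattern and these controls, and turn $v$ along $H_v$.
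2. For each other working neuron within distance two of $v$, set both of its controls equal to its current spin.
3. Set the affected partners equal to their controls.

The result is a local minimum. The neuron $v$ is stable by construction, the nearby working neurons are held by their controls, and the fields of more distant ones have not changed.

The modification touches only a fixed set of at most $C$ spins, so it is at most $2^C$-to-one. Hence at least a fraction $2^{-C}$ of all local minima have an error at $v$. Summing over the inexact neurons proves the first inequality.

At a local minimum, $\operatorname{sign}H_i=s_i$, so an error at $i$ means $s_ih_i\le0$. A strict minimum of the discretized functional must then differ from $\mathbf S$ at $i$ or at a neighbour of $i$. One changed spin can serve at most $\Delta+1$ such sites. This proves the second inequality. ∎

**7. Discussion of results.** For a sufficiently small fixed error at a random point, the word lengths compare as follows.

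| Original matrix | Replacement | Bits per element |
|---|---|---|
| Independent uniform elements [1] | symmetric | $O(1)$ |
| Arbitrary [5, 6] | symmetry dropped | $O(\log N)$ |
| Bounded degree [3] | symmetry dropped | $O(1)$ |
| Bounded degree $\Delta$, worst case | symmetric | between $cN/\log N$ and $CN$ |
| Arbitrary, worst case | symmetric | between $cN/\log N$ and $CN\log N$ |

The bound $CN$ follows from (*) and holds with no error at all. Thus, for the networks of Theorem 2, tolerating the error $\varepsilon_0$ shortens the words by at most a factor $O(\log N)$. For a single neuron with $N$ inputs, the same tolerance shortens them from order $N\log N$ to $O(\log N)$.

The obstruction concerns field directions and local minima. The energy itself is easy to approximate. Ordinary rounding to $2m+1$ levels, with $B$ retained, changes (1) by at most $N^2\max|A_{ij}|/(4m)$, while $|\min E|\ge\max|A_{ij}|$. Hence $O(\log N)$ bits already approximate every energy to within a vanishing fraction of the depth of the global minimum. Theorems 2 and 4 show that this accuracy need not preserve either the updates of the network or its stable states.

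These are worst-case statements, and they do not conflict with the estimates of [1] for random matrices. We have not closed the logarithmic gaps in (4) or optimized $\varepsilon_0$. Theorem 4 is proved only for discretizations that preserve zero elements.
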